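# Retrieving Ground-Term Answers from Guarded Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Schmidt use resolution to answer Boolean conjunctive queries over the guarded and loosely guarded fragments. They state that retrieving answers from the guarded fragment is undecidable, and ask whether their procedure can retrieve answers in the description logic $\mathcal{ALCHOI}$. We settle both matters for answers that are tuples of ground terms, Skolem terms included, satisfying the query in every model.

Without equality, the existence of such an answer to a union of conjunctive queries is decidable for guarded and loosely guarded clauses. It is 2ExpSpace-complete, and the least depth of an answer is triply exponential in the worst case. For $\mathcal{ALCHOI}$ it is undecidable, already for an atomic query and $\mathcal{ALC}$ with one occurrence of one nominal. For the guarded fragment with equality and constants, and without the unique name assumption, it remains undecidable when only the dataset varies.

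## 1. Introduction

A query is usually asked in order to obtain an object, and knowing that one exists is only a first step. We study *retrieval*: given a clausal set $S$ and a query $q(\bar x)$, is there a tuple $\bar t$ of ground terms with $S\models q(\bar t)$? We take $S$ from the guarded fragment (GF), the loosely guarded fragment (LGF) and related description logics. For all of these, entailment of Boolean conjunctive queries (BCQs) is in 2ExpTime, also with equality [1, 2].

Zheng and Schmidt [15] give a resolution procedure, **Q-AR**, for BCQs over equality-free GF and LGF. They state that non-Boolean retrieval is undecidable for GF, because a conjunctive query can compose two relations as a transitivity axiom does. They then ask whether **Q-AR** can retrieve answers from logics such as $\mathcal{ALCHOI}$.

They do not define non-Boolean answers, and two readings are possible. If answers are tuples of constants, there are finitely many candidates and each gives a BCQ, so retrieval is decidable in all these logics. Transitivity does not arise, since a query adds no axiom to the theory. We adopt the other reading, in which answers range over the Herbrand universe. That is the domain used in [15], and the one from which resolution extracts answers [9, 12].

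The difficulty is that one term, out of infinitely many, has to work in all models. Without equality, a term has the same position in every Herbrand model, and we can track all models along the path to that position. With a nominal, a model can make two factors of the same term start at the same element. This tests the factors for equality, which is enough to check a computation.

### Contributions

- For equality-free loosely guarded clauses and query clauses, retrieval for unions of conjunctive queries is in 2ExpSpace, and answers of triply exponential depth suffice (Theorem 1).
- Both bounds are tight, up to polynomials in the top exponent. This holds for atomic queries over GF with constants and unbounded arity, and for unions of two conjunctive queries over $\mathcal{ALCHI}$ (Theorem 2).
- Retrieval is undecidable for atomic queries over $\mathcal{ALCO}$ (Theorem 3). Hence no extension of **Q-AR** is a sound, complete and terminating procedure for ground-term answers in $\mathcal{ALCHOI}$.
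- Without the unique name assumption, retrieval is undecidable for one fixed atomic query and one fixed GF theory with equality and constants (Theorem 4).

### Related Work

The closest result is due to Eiter and Šimkus [7], who call retrieval *cautious entailment of open queries*. They prove it ExpSpace-complete for FDNC programs, which have unary function symbols, predicates of arity at most two and no equality. They also relate it to conformant planning [11]. Paths of functions have been proposed as query answers under the name of referring expressions [3], with algorithms for Horn description logics [14]. The sequel [16] to [15] treats Boolean queries. We know of no earlier complexity result on ground-term retrieval for non-Horn GF or LGF, or for $\mathcal{ALCO}$.

Two undecidability results are nearby. Simultaneous rigid $E$-unification [6] also asks for one substitution that works under several sets of equations. Its undecidability proof uses equations in the goal and non-unary function symbols, and Theorem 3 uses neither. Query inseparability for $\mathcal{ALC}$ [4] searches over all conjunctive queries, whereas we search over instances of one query.

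Several of our tools are borrowed. Theorem 1 combines tree-like models [8], the subset construction, and definers like those of the separation rule in [15]. Theorem 2 adapts the counters of Grädel [8] and Lutz's use of a query to compare exponentially long registers [13]. Letting each model check one part of a computation is a classical idea [10, 11].

## 2. Preliminaries

Variables and constants have *depth* 0. A *compound* term $f(t_1,\dots,t_m)$ is one deeper than its deepest argument. A literal is *flat* if it contains no compound term, and a clause is flat if its literals are. A *dataset* is a finite set of flat ground atoms. A quantifier-free implication stands for the clauses of its conjunctive normal form. Equality is written $\approx$. Distinct constants may denote the same element unless we make the *unique name assumption*.

A *conjunctive query* (CQ) is a formula $\exists\bar y\,\varphi(\bar x,\bar y)$, where $\varphi$ is a conjunction of flat equality-free atoms containing every variable of $\bar x$. It is a BCQ if $\bar x$ is empty, and *atomic* if it is a single atom $A(x)$. A *UCQ* is a disjunction of CQs with the same $\bar x$.

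**Definition 1.** Let $S$ be a finite clausal set containing a constant, and let $q(x_1,\dots,x_k)$ be a UCQ with $k\ge1$. An *answer* is a tuple $\bar t$ of ground terms over the symbols of $S$ and $q$ such that $S\models q(\bar t)$. *Retrieval* is the problem of deciding whether an answer exists.

**Example 1.** The clauses $A(c)\lor B(c)$, $\ A(x)\to \mathit{Goal}(f(x))$ and $B(x)\to \mathit{Goal}(g(x))$ entail $\exists x\,\mathit{Goal}(x)$, but $\mathit{Goal}(x)$ has no answer. After adding $B(x)\to A(x)$, the term $f(c)$ is an answer, although no constant is.

## 3. From guarded logics to clausal sets

We use the clause classes of [15].

**Definition 2.** A *query clause* is a flat, negative, equality-free clause. A *loosely guarded clause* is an equality-free clause $C$ such that

1. every compound term of $C$ has depth 1 and contains all variables of $C$, and
2. any two variables of $C$, equal or not, occur together in a flat negative literal of $C$.

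It is *guarded* if it is ground or one flat negative literal contains all its variables. An *LGQ set* is a finite set of loosely guarded clauses and query clauses.

The transformation **Q-Trans** of [15] turns equality-free GF and LGF theories into LGQ sets. Answers over a theory are answers over its clausal form.

Our lower bounds use only two kinds of sentences. The first kind are flat guarded clauses, with one equality literal allowed in Section 6. The second kind are sentences $\forall\bar x\,(G(\bar x)\to\exists y\,R(\bar x,y))$, possibly with a further conjunct $B(y)$. Each of these gets its own Skolem term $f(\bar x)$.

An $\mathcal{ALC}$ knowledge base is clausified by naming subconcepts. This leaves

- flat ground atoms,
- clauses $C(x)$ and $\lnot r(x,y)\lor C(x)\lor D(y)$, where $C,D$ are disjunctions of unary literals, and
- axioms $A\sqsubseteq\exists r.B$, which become $A(x)\to r(x,f(x))\land B(f(x))$.

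The logic $\mathcal{ALCHI}$ adds inverse roles and role inclusions. The logic $\mathcal{ALCO}$ adds nominals, which we use only in the form $O\sqsubseteq\{o\}$, that is, $O(x)\to x\approx o$. The logic $\mathcal{ALCHOI}$ has all these features.

In $\mathcal{ALCHI}$, only the clauses $C(x)$ can lack a guard. We guard them by a new predicate $\mathit{Dom}$, and add $\mathit{Dom}(c)$ and $\mathit{Dom}(x)\to\mathit{Dom}(f(x))$ for all constants $c$ and function symbols $f$. As $\mathit{Dom}$ holds everywhere in Herbrand models, we obtain an LGQ set with the same answers.

## 4. Profiles decide retrieval without equality

Fix an LGQ set $S$ and a UCQ $q(x_1,\dots,x_k)$, of total size $n$. Let $K$ be their set of constants and $\kappa$ the largest arity of a function symbol.

### A tree shared by all models

For a finite set $X$ of compound ground terms, put
$$\mathrm{New}(X)=\{f(t_1,\dots,t_m) : \{t_1,\dots,t_m\}\setminus K=X\},\qquad \mathrm{Bag}(X)=K\cup X\cup \mathrm{New}(X).$$
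The empty set is a *node*, the root. The *children* of a node $X$ are the sets $Y\subseteq X\cup\mathrm{New}(X)$ that meet $\mathrm{New}(X)$ and have at most $\kappa$ elements. Children are nodes too.

The nodes form a tree. If a term lies in some bag, the nodes whose bags contain it form a subtree (Lemma A.1). The top of that subtree is the *home* of the term. A ground atom is *local* if its arguments lie in one bag.

### Handling query clauses

Take new unary predicates $M_1,\dots,M_k$. Let $S'$ extend $S$ by the query clause $\lnot(\varphi\land M_1(x_1)\land\dots\land M_k(x_k))$ for each disjunct $\exists\bar y\,\varphi$ of $q$. Then $\bar t$ is an answer exactly when $S'\cup\{M_i(t_i):i\le k\}$ is unsatisfiable.

Regard a non-empty query clause $Q$ as its set of atoms. For non-empty $p\subseteq Q$, let $\partial p$ list the variables that occur in both $p$ and $Q\setminus p$, and let $d_p$ be a new predicate. Let $S''$ result from $S'$ by replacing each such $Q$ with
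$$A\to d_{\{A\}}(\partial\{A\}),\qquad d_p(\partial p)\land d_{p'}(\partial p')\to d_{p\cup p'}(\partial(p\cup p')),\qquad \lnot d_Q,$$
for all $A\in Q$ and all disjoint non-empty $p,p'\subseteq Q$.

For a node $X$, let $\Gamma(X)$ consist of the ground instances $C\sigma$ of clauses $C\in S''$ such that

- $C$ is flat and the values of $\sigma$ lie in $\mathrm{Bag}(X)$, or
- $C$ is not flat and the compound values of $\sigma$ form exactly the set $X$.

By Definition 2(1), all arguments in $\Gamma(X)$ lie in $\mathrm{Bag}(X)$. These instances suffice to decide satisfiability (Lemma A.2).

### Profiles

Suppose each $t_i$ lies in a bag. For a node $X$, let $J(X)$ be the set of those $i$ for which the home of $t_i$ is at or below $X$. The *profile* $\pi(X)$ is the set of truth assignments to the atoms over $K\cup X$ that extend to an assignment satisfying
$$\{M_i(t_i):i\in J(X)\}\ \cup\bigcup_{Y\text{ at or below }X}\Gamma(Y).$$
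The tuple $\bar t$ is an answer exactly when the root has an empty profile. Profiles have doubly exponential size and can be computed from those of the children (Lemma A.3). So we can guess an answer from the bottom up without storing it.

**Theorem 1.** *Retrieval for LGQ sets and UCQs is in 2ExpSpace. If an input of size $n$ has an answer, it has one of depth at most $2^{2^{2^{\mathrm{poly}(n)}}}$.*

## 5. Forcing deep answers

In this section $n\ge1$ is a parameter and $\ell=2^{2^n}$. For a word $w$ over an alphabet $\Delta$ and a residue $\rho$ modulo $\ell$, let $w^\rho$ be the word over $\Delta\times\{0,1\}$ that marks with 1 the positions of $w$ congruent to $\rho$. Call $w$ *good* for a deterministic finite automaton $\mathcal A$ if $\mathcal A$ accepts $w^\rho$ for every $\rho$. Deciding whether a good word exists is 2ExpSpace-hard (Lemma B.1). We let the answer supply $w$ and the model supply $\rho$.

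The *spine clauses* are $N(c)$ and
$$N(x)\to r_a(x,f_a(x))\land N(f_a(x))\qquad(a\in\Delta).$$
Write $t\cdot a_1\cdots a_m$ for $f_{a_m}(\cdots f_{a_1}(t)\cdots)$.

**Definition 3.** A *clock* is a clausal set containing the spine clauses, together with a sentence $\mathit{err}$ that is a BCQ or $\bot$, such that the following hold.

1. In every model falsifying $\mathit{err}$ there is a $\rho$ such that, for all $w$, $\mathit{Tick}(c\cdot w)$ holds exactly when $|w|\equiv\rho\pmod\ell$.
2. Every $\rho$ arises in this way from a Herbrand model that falsifies $\mathit{err}$ and has $N=\{c\cdot w:w\in\Delta^*\}$ and $r_a=\{(t,f_a(t)):t\in N\}$.

There are clocks of size $\mathrm{poly}(n,|\Delta|)$ in GF with $\mathit{err}=\bot$ (Lemma B.2), and in $\mathcal{ALCHI}$ (Lemma B.3).

Let $\mathcal A$ have initial state $s_0$ and transition function $\delta$. Use its states as unary predicates, and add to a clock the clauses
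$$s_0(c),\qquad s(x)\to \mathit{Goal}(x)\quad(s\text{ accepting}),$$
$$r_a(x,y)\land s(x)\land \mathit{Tick}(y)\to\delta(s,(a,1))(y),$$
$$r_a(x,y)\land s(x)\land \lnot\mathit{Tick}(y)\to\delta(s,(a,0))(y).$$
The query is $\mathit{Goal}(x)\lor(N(x)\land\mathit{err})$, or just $\mathit{Goal}(x)$ if $\mathit{err}=\bot$. Its answers are the terms $c\cdot w$ with $w$ good (Lemma B.4).

**Theorem 2.** *Retrieval is 2ExpSpace-complete for*

1. *equality-free GF theories, with constants and unbounded arity, and atomic queries;*
2. *$\mathcal{ALCHI}$ knowledge bases and unions of two CQs.*

*In both cases there are inputs of size polynomial in $m$ that have an answer, but none of depth below $2^{2^{2^m}}$.*

## 6. Retrieving answers with equality

A *2-tag system* is a partial function $\tau:\Lambda\to\Lambda^*$ on a finite alphabet. A word $abv$, with $a,b\in\Lambda$ and $\tau(a)$ defined, has the *successor* $v\,\tau(a)$. All other words are *final*. The system *halts* on $u$ if taking successors from $u$ reaches a final word. There is a 2-tag system whose halting problem is undecidable [5], and we fix one.

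Let $\Delta=\Lambda\cup\{\triangleright,\#_0,\#_1\}$. A *log* is a word
$$\triangleright\,u_0\,\#_0\,u_1\,\#_1\,u_2\,\#_0\cdots u_m\,\#_{m\bmod2}$$
with *blocks* $u_i\in\Lambda^*$, of which exactly the last is final. It is *correct* if each $u_{i+1}$ is the successor of $u_i$. Logs form a regular language.

### One nominal

Let $L$ be a regular language of logs, accepted by a complete deterministic automaton with initial state $s_0$ and transition function $\delta$. By a product construction we may assume that it has *test states* with the following property. A prefix of a log leads to a test state exactly when it ends at the second letter of a non-final block $u_i$. That state has the *label* $(e,a)$, where $e=i\bmod2$ and $a$ is the first letter of $u_i$.

The knowledge base $\mathcal K_L$ has the assertions $N(c)$ and $s_0(c)$ and the axioms below. Here $b$ ranges over $\Delta$, $s$ over states and $(e,a)$ over labels. For a word $v=b_1\cdots b_j$, we abbreviate $\forall r_{b_1}\cdots\forall r_{b_j}$ by $\forall r_v$.

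1. $N\sqsubseteq\exists r_b.N$.
2. $\mathit{Win}\sqsubseteq\mathit{Goal}\sqcap\forall r_b.\mathit{Win}$, and $s\sqsubseteq\mathit{Goal}$ for accepting $s$.
3. $s\sqsubseteq\forall r_b.(\delta(s,b)\sqcup(O\sqcap U_{e,a}))$ if $\delta(s,b)$ is a test state with label $(e,a)$, and $s\sqsubseteq\forall r_b.\delta(s,b)$ if it is not a test state.
4. $U_{e,a}\sqsubseteq\forall r_b.U_{e,a}$ for $b\in\Lambda$.
5. $U_{e,a}\sqcap\lnot Z\sqsubseteq\forall r_{\#_e}.\mathit{Win}$.
6. $U_{e,a}\sqcap Z\sqsubseteq\forall r_{\#_e}.O\ \sqcap\ \forall r_{\tau(a)\#_{1-e}}.\mathit{Win}$.
7. $O\sqsubseteq\{o\}$.

Let $S_L$ be its clausal form, with Skolem functions $f_b$.

A model may run the automaton along a whole term. Alternatively, it may pick one block $abv$ and jump to $o$ after $ab$. The term then walks to $o\cdot v$. To avoid $\mathit{Win}$, the model must put this element in $Z$ and jump to $o$ again. By axiom 6 it thereby puts $o\cdot v\tau(a)\#_{1-e}$ in $\mathit{Win}$. The next block is also read from $o$, so the term arrives there if that block is the right successor.

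The answers to $\mathit{Goal}(x)$ are exactly the terms $c\cdot w$ where $w\in L$ is correct (Lemma C.1). Taking for $L$ the logs whose first block is a given word, we obtain:

**Theorem 3.** *Retrieval is undecidable for atomic queries and $\mathcal{ALCO}$ knowledge bases with one occurrence of one nominal, with or without the unique name assumption.*

### A fixed theory

We now move the first block into the dataset. Let $L$ contain all logs. The set $S^*$ has three groups of clauses, with $b$ ranging over $\Delta$.

- **(a)** $G(x,y)\to R_b(x,y,g_b(x,y))$ and $E(x,y)\to x\approx y$.
- **(b)** With the additional premise $T(c)$: the flat clauses of $S_L$, in which $x\approx o$ is replaced by $E(x,o)$, and
$$\mathit{Next}_b(x,y)\to E(x,y),\qquad N(x)\to G(x,c),$$
$$N(x)\land R_b(x,c,z)\to r_b(x,z)\land N(z).$$
- **(c)** With the additional premise $\lnot T(c)$:
$$\mathit{Next}_b(x,y)\to G(x,y),\qquad \mathit{Next}_b(x,y)\land R_b(x,y,z)\to E(z,y),$$
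$$\mathit{Last}(x)\to\mathit{Goal}(x),\qquad\mathit{Goal}(x)\to G(x,c),$$
$$\mathit{Goal}(x)\land R_b(x,c,z)\to\mathit{Goal}(z)\qquad(b\ne\triangleright).$$

For $u\in\Lambda^*$ write $\triangleright u\#_0=b_1\cdots b_m$. Put $c_0=c$ and take new constants $c_1,\dots,c_m$. The dataset $\mathcal D_u$ consists of $\mathit{Last}(c_m)$ and all atoms $\mathit{Next}_{b_i}(c_{i-1},c_i)$. Models of $T(c)$ check that an answer spells a correct log. The other models check that it starts with $u$ (Lemma C.2).

**Theorem 4.** *The set $S^*$ is the clausal form of a fixed GF theory with equality and constants. Without the unique name assumption, it is undecidable, given a dataset $\mathcal D$, whether $\mathit{Goal}(x)$ has an answer over $S^*\cup\mathcal D$.*

## 7. Discussions and open problems

Ground-term retrieval is decidable for the whole clausal class of [15]. However, no procedure that writes out an answer runs in doubly exponential time, even if it shares subterms. Adding the single clause $O(x)\to x\approx o$ makes retrieval undecidable, although BCQ entailment stays decidable. In the setting of Theorem 4, no compilation of the theory before the data arrives can help.

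Theorem 3 can be stated without Skolem terms. Every model of $\mathcal K_L$ expands to one of $S_L$, and the countermodels in Lemma C.1 interpret $r_b$ as the graph of $f_b$. So it is undecidable whether an $\mathcal{ALCO}$ knowledge base entails $(\exists r_1\cdots\exists r_m.\mathit{Goal})(c)$ for some sequence of role names.

We leave three questions open. What is the exact complexity for $\mathcal{ALCHI}$ and a single CQ? Does some fixed theory give undecidability under the unique name assumption? Can the profiles of Section 4 be computed on demand by resolution?

## Appendix A. Section 4: Profiles decide retrieval without equality

**Lemma A.1.** *The nodes form a tree. If a term lies in some bag, the nodes whose bags contain it form a subtree. Its top is the root for a constant, and the node $X$ with $t\in\mathrm{New}(X)$ for a compound term $t$.*

*Proof.* Terms of $\mathrm{New}(X)$ are deeper than those of $X$. So the greatest depth increases from parent to child, and the parent of $Y$ is determined as the set of compound arguments of any deepest term of $Y$. Hence the nodes form a tree.

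Constants lie in all bags. A compound $t\in\mathrm{Bag}(X)$ lies in $\mathrm{New}(X)$ or in $X$. The first happens for only one $X$. In the second case $X$ has a parent, whose bag contains $t$. ∎

**Lemma A.2.** *Let $U$ be a set of local atoms over the symbols of $S'$. The following are equivalent:*

1. *$S'\cup U$ is satisfiable;*
2. *$U\cup\bigcup_X\Gamma(X)$ is propositionally satisfiable;*
3. *$S'\cup U$ has a Herbrand model in which all true atoms are local.*

*Proof.* Clearly (3) implies (1). Given (1), interpret $d_p(\partial p)$ as the conjunction of $p$ with all other variables existentially quantified. Variables shared by disjoint $p$ and $p'$ belong to both $\partial p$ and $\partial p'$, so $S''$ holds. This gives (2).

Given an assignment as in (2), let $I$ be the set of local atoms it makes true. We show that $I$ satisfies $S'$.

*Loosely guarded clauses.* Let $C\sigma$ be a ground instance of a clause of $S'$ that is retained in $S''$. We may assume that the atoms of its negative literals are in $I$. By Definition 2(2), any two values of $\sigma$ then share a bag. Finitely many pairwise intersecting subtrees of a tree have a common node, so one bag contains all values. If $C$ is flat, $C\sigma$ belongs to the corresponding set $\Gamma(Y)$.

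Otherwise let $X$ be the set of compound values of $\sigma$. By Definition 2(1), $|X|\le\kappa$. If $X$ is empty, it is the root. If not, take a highest node $Y$ whose bag contains $X$. Then $X$ meets $\mathrm{New}(Y)$, since otherwise $X\subseteq Y$ would lie in the bag of the parent of $Y$. So $X$ is a child of $Y$. Either way, $X$ is a node and $C\sigma\in\Gamma(X)$.

In all cases the assignment satisfies $C\sigma$ and the atoms of $C\sigma$ are local. Hence $I\models C\sigma$.

*Query clauses.* Suppose $A\sigma\in I$ for all atoms $A$ of a query clause $Q$. Choose for each $A$ a node $X_A$ whose bag contains the arguments of $A\sigma$. Let $p_X$ be the set of those $A$ with $X_A$ at or below $X$. The *parts at $X$* are the non-empty sets $p_Y$ for children $Y$ of $X$, and the singletons $\{A\}$ with $X_A=X$. They partition $p_X$.

Let $p$ be a non-empty union of parts at $X$. A variable of $\partial p$ occurs in some $A\in p$ and some $A'\notin p$. The path from $X_A$ to $X_{A'}$ contains $X$, so by Lemma A.1 the value of that variable lies in $\mathrm{Bag}(X)$. Thus $\Gamma(X)$ contains the $\sigma$-instances that introduce the singleton parts and merge the parts one by one.

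Only finitely many $p_X$ are non-empty. By induction towards the root, the assignment makes $d_{p_X}(\partial p_X)\sigma$ true for each of them. At the root this contradicts $\lnot d_Q$. ∎

**Lemma A.3.**

1. *An assignment is in $\pi(X)$ exactly when it extends to an assignment to the atoms over $\mathrm{Bag}(X)$ that satisfies $\Gamma(X)$, satisfies $M_i(t_i)$ whenever $t_i$ has home $X$, and restricts to a member of $\pi(Y)$ for every child $Y$.*
2. *Every bijection between two nodes $X,X'$ extends to an isomorphism of their subtrees that preserves bags, the sets $\mathrm{New}$ and the sets $\Gamma$.*

*Proof.* (1) Suppose the arguments of an atom lie both in a bag at or below a child $Y$ and in a bag elsewhere. By Lemma A.1 they lie in $K\cup Y$. So extensions chosen separately below the children can be combined. The converse follows by restriction.

(2) Extend the bijection $\theta$ by the identity on $K$, and by $f(\bar t)\mapsto f(\theta\bar t)$ on $\mathrm{New}(X)$. This is a bijection of bags that maps children to children and $\Gamma(X)$ onto $\Gamma(X')$. Repeat at the children. No conflict arises, because the sets $\mathrm{New}(Y)$ in the subtree are disjoint from each other and from $K\cup X$, and likewise for $X'$. ∎

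*Proof of Theorem 1.* It suffices to look for answers whose terms lie in bags. If $S$ is unsatisfiable, any tuple of constants is an answer. Otherwise $S'$ is satisfiable, with all $M_i$ empty, and has a model as in Lemma A.2(3). Each term of an answer occurs in a true atom of that model. By Lemma A.2, a tuple of terms lying in bags is an answer exactly when the root profile is empty.

Enumerate the elements of each node $X$, and call $(|X|,J(X),\pi(X))$ its *record*. Here the elements of $X$ are replaced by their numbers. By Lemma A.3(2), the rule in Lemma A.3(1) can be applied knowing only $|X|$, the records of the children, and the positions in the bag of those $t_i$ with home $X$.

A bag has $2^{\mathrm{poly}(n)}$ terms. The set $S''$ has $2^{\mathrm{poly}(n)}$ clauses and predicates, with $O(n)$ variables and arguments each. So the number of children, the number of atoms over a bag and the size of $\Gamma(X)$ are all $2^{\mathrm{poly}(n)}$. A record therefore has doubly exponential size, and the rule takes doubly exponential time.

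If $J(X)=\emptyset$, the profile depends only on $|X|$. To compute these profiles for all sizes up to $\kappa$, start from the sets of all assignments and iterate the rule. Round $h$ gives the assignments that extend over $h$ levels. The sets decrease, so they stabilise after doubly exponentially many rounds. By propositional compactness, the limits are the profiles.

Now keep a list of records with disjoint non-empty sets $J$, initially empty. There are at most $k$ of them at any time. Repeat the following nondeterministic step.

1. Guess the size of a node.
2. Remove some records from the list, and attach them to distinct enumerated children of matching sizes. Give all other children the record with $J=\emptyset$.
3. For some indices $i$ not used so far, guess a term $t_i$ with this node as its home.
4. Compute the record of the node and store it, provided its set $J$ is non-empty.

Accept on obtaining $(0,\{1,\dots,k\},\emptyset)$. An answer gives an accepting run, by visiting the nodes with non-empty $J$ in post-order. An accepting run gives an answer, by instantiating its guesses from the root downwards using Lemma A.3(2). Savitch's theorem now yields 2ExpSpace.

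Finally, choose an answer with the fewest nodes having non-empty $J$. Suppose two of these nodes lie on one branch and have the same record. Move the terms $t_i$ with homes at or below the lower node to the corresponding places at or below the upper one. By Lemma A.3 the root record is unchanged, which contradicts minimality. There are triply exponentially many records, and a term whose home is $h$ levels below the root has depth at most $h+1$. ∎

## Appendix B. Section 5: Forcing deep answers

**Lemma B.1.** *Given $\mathcal A$, and $n$ in unary, it is 2ExpSpace-hard to decide whether a good word exists. There are inputs of size polynomial in $m$ that have good words, all of length at least $2^{2^{2^m}}$.*

*Proof.* Fix a deterministic one-tape Turing machine with a doubly exponential space bound. Given a non-empty input $z$, choose $n$ polynomial in $|z|$ such that $\ell-1$ cells suffice for $z$ and its run. Write a configuration as a separator $\diamond$ followed by $\ell-1$ cells, with the state attached to the scanned cell. Let a halting configuration repeat forever.

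The run is then an infinite word $\gamma_1\gamma_2\cdots$ with $\gamma_{i+\ell}=F(\gamma_{i-1},\gamma_i,\gamma_{i+1})$ for a fixed function $F$. Position 0 is read as a blank. An automaton with $O(|z|)$ states can check the following about a marked word $a_1a_2\cdots$.

1. It begins with $\diamond$, then $z$ with the initial state attached, then some blanks, then a second $\diamond$. It also contains the accepting state.
2. If position 1 is marked, a next marked position exists and is that of the second $\diamond$.
3. For consecutive marked positions $i<i'$, we have $a_{i'}=F(a_{i-1},a_i,a_{i+1})$.

In a good word, (1) and (2) give $a_i=\gamma_i$ for $i\le\ell+1$. Condition (3) extends this to all positions by induction. Conversely, a prefix of the run that is longer than $\ell$ and contains the accepting state is good. So a good word exists exactly when $z$ is accepted.

For the second claim, use a machine that on input $1^m$ runs a binary counter with $2^{2^m}$ bits from zero to overflow and then accepts. ∎

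**Lemma B.2.** *There is a GF clock of size $\mathrm{poly}(n,|\Delta|)$ with $\mathit{err}=\bot$.*

*Proof.* Take constants $0,1$. For $1\le i\le n$, consider the $n$-tuples
$$\bar u_i=(z_1,\dots,z_{i-1},0,1,\dots,1),\qquad\bar v_i=(z_1,\dots,z_{i-1},1,0,\dots,0).$$
Add the following guarded clauses to the spine, where $\oplus$ is exclusive or:
$$\begin{aligned}
r_a(x,y)&\to H(x,y,\bar0)\land \mathit{Carry}(x,\bar0),\\
H(x,y,\bar u_i)&\to H(x,y,\bar v_i)\land\big(\mathit{Carry}(x,\bar v_i)\leftrightarrow(\mathit{Carry}(x,\bar u_i)\land B(x,\bar u_i))\big),\\
H(x,y,\bar z)&\to\big(B(y,\bar z)\leftrightarrow(B(x,\bar z)\oplus \mathit{Carry}(x,\bar z))\big),\\
H(x,y,\bar1)&\to\big(\mathit{Tick}(x)\leftrightarrow(\mathit{Carry}(x,\bar1)\land B(x,\bar1))\big).
\end{aligned}$$
Fix a model and a term $t=c\cdot w$. Read $B(t,\bar b)$, for $\bar b\in\{0,1\}^n$, as bit number $\bar b$ of a number $\mathrm{val}(t)<\ell$.

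By induction on $\bar b$, the atom $H(t,t\cdot a,\bar b)$ holds, and $\mathit{Carry}(t,\bar b)$ holds exactly when all lower bits are 1. Hence $\mathrm{val}(t\cdot a)\equiv\mathrm{val}(t)+1\pmod\ell$, and $\mathit{Tick}(t)$ holds exactly when $\mathrm{val}(t)=\ell-1$. This gives Definition 3(1).

For Definition 3(2), choose $\mathrm{val}(c)$ freely and define the predicates as just described, with no other atoms true. ∎

**Lemma B.3.** *There is an $\mathcal{ALCHI}$ clock of size $\mathrm{poly}(n,|\Delta|)$.*

*Proof.* Add to the spine the role inclusions
$$r_a\sqsubseteq r,\qquad h_0,h_1\sqsubseteq h,\qquad r,h\sqsubseteq\mathit{adj},\qquad\mathit{adj}\sqsubseteq\mathit{adj}^-.$$
With $L_0=N$, add $L_i\sqsubseteq\exists h_0.L_{i+1}$ for $i\le n+2$, and $L_i\sqsubseteq\exists h_1.L_{i+1}$ for $i<n$. Each term $c\cdot w$ now carries a binary tree of terms of height $n$, whose leaves we call *cells*. Below each cell hang three more terms. We call the first its *probe* and the third its *tip*.

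Cells get addresses $A_1\cdots A_n$ from $L_{i-1}\sqsubseteq\forall h_0.\lnot A_i\sqcap\forall h_1.A_i$ for $1\le i\le n$, together with
$$L_j\sqcap A_i\sqsubseteq\forall h.A_i,\qquad L_j\sqcap\lnot A_i\sqsubseteq\forall h.\lnot A_i\qquad(i\le j<n).$$

*Incrementing within a tree.* The concepts $B$ and $B'$ on the cells below $t=c\cdot w$ encode numbers $\mathrm{val}(t),\mathrm{val}'(t)<\ell$, where $h_0$ leads to the less significant half. Add, for $i<n$,
$$\begin{gathered}
N\sqsubseteq(\mathit{Inc}\sqcup\mathit{Over})\sqcap(\mathit{Tick}\leftrightarrow\mathit{Over}),\\
L_i\sqcap\mathit{Keep}\sqsubseteq\forall h.\mathit{Keep},\qquad L_i\sqcap\mathit{Over}\sqsubseteq\forall h.\mathit{Over},\\
L_i\sqcap\mathit{Inc}\sqcap\mathit{Low}\sqsubseteq\forall h_0.\mathit{Inc}\sqcap\forall h_1.\mathit{Keep},\\
L_i\sqcap\mathit{Inc}\sqcap\lnot\mathit{Low}\sqsubseteq\forall h_0.\mathit{Over}\sqcap\forall h_1.\mathit{Inc},\\
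L_n\sqcap\mathit{Keep}\sqsubseteq(B\leftrightarrow B'),\quad L_n\sqcap\mathit{Over}\sqsubseteq B\sqcap\lnot B',\quad L_n\sqcap\mathit{Inc}\sqsubseteq\lnot B\sqcap B'.
\end{gathered}$$
Let $b,b'$ be the numbers encoded below a tree node. By induction on height, $\mathit{Keep}$ implies $b'=b$, $\mathit{Inc}$ implies $b'=b+1$, and $\mathit{Over}$ implies that $b$ is all ones and $b'=0$. So $\mathrm{val}'(t)\equiv\mathrm{val}(t)+1\pmod\ell$, and $\mathit{Tick}(t)$ holds exactly when $\mathrm{val}(t)=\ell-1$.

Every value of $\mathrm{val}(t)$ admits such a labelling. Give each node the concept that describes its two numbers, and let $\mathit{Low}$ hold where the lower half of $b$ is not all ones.

*Comparing adjacent trees.* Let $(\alpha_j,\beta_j)$ range over the pairs $(A_i,\lnot A_i)$, $(\lnot A_i,A_i)$, $(B',B)$ and $(\lnot B',\lnot B)$. Two cells $u,v$ satisfy $\alpha_j(u)\lor\beta_j(v)$ for all $j$ exactly when they have the same address and $B'(u)$ differs from $B(v)$. Add
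$$L_n\sqcap\alpha_j\sqsubseteq\forall h.P_j,\qquad L_n\sqcap\beta_j\sqsubseteq\forall h.P'_j,\qquad L_{n+3}\sqsubseteq P_j\sqcap P'_j.$$
Writing role powers for paths with new variables, let $\mathit{err}$ be the existential closure of
$$\begin{aligned}
&r(x,y)\land h^{n+1}(x,x')\land h^{n+1}(y,y')\ \land\\
&\bigwedge_j\big(\mathit{adj}^2(x',x_j)\land P_j(x_j)\land\mathit{adj}^{2n+5}(x_j,y_j)\land P'_j(y_j)\land\mathit{adj}^2(y_j,y')\big).
\end{aligned}$$

Suppose $\mathrm{val}(t\cdot a)\ne\mathrm{val}'(t)$ in some model, as witnessed by cells $u$ below $t$ and $v$ below $t\cdot a$. Map $x,y$ to $t,t\cdot a$, and map $x',y'$ to the probes of $u,v$. These probes are joined by an $\mathit{adj}$-walk of length $2n+3$. If $\alpha_j(u)$ holds, map $x_j$ to the probe of $u$ and $y_j$ to the tip of $v$. Otherwise $\beta_j(v)$ holds, and we use the tip of $u$ and the probe of $v$. This satisfies $\mathit{err}$, which proves Definition 3(1).

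For Definition 3(2), take the Herbrand model with only the required role edges, any value of $\mathrm{val}(c)$, and $\mathrm{val}(t\cdot a)=\mathrm{val}'(t)$ throughout. Let $L_i$, $P_j$ and $P'_j$ hold only where the axioms require. The $\mathit{adj}$-edges form a tree.

A match of $\mathit{err}$ would send $x',y'$ to the probes of cells $u,v$ below some $t$ and $t\cdot a$. Within distance 2 of a probe, only that probe and its tip can satisfy $P_j$ or $P'_j$. The two tips are at distance $2n+7$, so for each $j$ at least one of $x_j,y_j$ goes to a probe. Hence $\alpha_j(u)\lor\beta_j(v)$ holds for all $j$. This contradicts $\mathrm{val}(t\cdot a)=\mathrm{val}'(t)$. ∎

**Lemma B.4.** *The answers to the query of Section 5 are the terms $c\cdot w$ with $w$ good.*

*Proof.* Let $w$ be good. In a model of $\mathit{err}$, the term $c\cdot w$ satisfies the second disjunct. In any other model, take $\rho$ from Definition 3(1). By induction along $w$, the term $c\cdot w$ satisfies the state reached on $w^\rho$, and hence $\mathit{Goal}$.

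Conversely, take for each $\rho$ the model from Definition 3(2). Label each $c\cdot w$ with just the state reached on $w^\rho$, and let $\mathit{Goal}$ hold only at terms labelled with accepting states. An answer satisfies $\mathit{Goal}$ in all these models, so it is $c\cdot w$ for a good $w$. ∎

Theorem 2 follows from Lemmas B.1–B.4, with membership given by Theorem 1 and Section 3.

## Appendix C. Section 6: Retrieving answers with equality

**Lemma C.1.** *With or without the unique name assumption, the answers to $\mathit{Goal}(x)$ over $S_L$ are the terms $c\cdot w$ where $w\in L$ is correct.*

*Proof.* Let $w\in L$ be correct, and fix a model. The *value* of a prefix $w'$ is the element denoted by $c\cdot w'$. If the value of every prefix satisfies the state reached on that prefix, then $\mathit{Goal}(c\cdot w)$ holds by axiom 2.

Otherwise take the shortest prefix for which this fails. By axioms 3 and 7, it ends at the second letter of a non-final block $u_i=abv$. Its value is $o$, and $o$ satisfies $U_{e,a}$ for $e=i\bmod2$. The prefix ending with $u_i$ therefore has value $o\cdot v$, which satisfies $U_{e,a}$ by axiom 4.

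- If $o\cdot v\notin Z$, the value of the prefix ending with $u_i\#_e$ is in $\mathit{Win}$ by axiom 5.
- If $o\cdot v\in Z$, that prefix has value $o$ by axioms 6 and 7. Since $u_{i+1}=v\tau(a)$, the prefix ending with $u_{i+1}\#_{1-e}$ has value $(o\cdot v)\cdot\tau(a)\#_{1-e}$. This is in $\mathit{Win}$ by axiom 6.

In both cases axiom 2 gives $\mathit{Goal}(c\cdot w)$.

For the converse we build two models whose domain is the set of ground terms. In both, $c$ and $o$ denote themselves, $N$ holds everywhere and $r_b$ is the graph of $f_b$. Names introduced by clausification are interpreted by the concepts they name.

The first model is a Herbrand model. Each $c\cdot w$ satisfies the state reached on $w$, and satisfies $\mathit{Goal}$ if that state is accepting. The remaining concept names are empty. This model shows that every answer is $c\cdot w$ for some $w\in L$.

Now suppose $w\in L$ is incorrect, say $u_i=abv$ and $u_{i+1}\ne v\tau(a)$. Let $e=i\bmod2$, and let $w_0$ be the prefix of $w$ ending at the first letter of $u_i$. Change two function values of the first model:
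$$f_b(c\cdot w_0):=o,\qquad f_{\#_e}(o\cdot v):=o.$$
Still naming elements by ground terms, put
$$O=\{o\},\qquad Z=\{o\cdot v\},\qquad U_{e,a}=\{o\cdot y:y\in\Lambda^*\},$$
$$\mathit{Win}=\{o\cdot y\#_ey':y\in\Lambda^*\setminus\{v\},\ y'\in\Delta^*\}\ \cup\ \{o\cdot v\tau(a)\#_{1-e}y':y'\in\Delta^*\},$$
and add $\mathit{Win}$ to $\mathit{Goal}$.

Axioms 1, 4, 5 and 7 are immediate. Axiom 2 holds because neither changed edge starts in $\mathit{Win}$. In axiom 3 only the first changed edge matters. Its transition leads to a test state with label $(e,a)$, and its target $o$ is in $O\sqcap U_{e,a}$. Axiom 6 holds because $f_{\#_e}(o\cdot v)=o$ and the word $\tau(a)\#_{1-e}$ does not contain $\#_e$.

In this model, the prefix ending with $u_i\#_e$ has value $o$. The rest of $w$ has the form $u_{i+1}\#_{1-e}y'$. Its first separator is $\#_{1-e}$, so reading it from $o$ uses no changed edge. Thus $c\cdot w$ denotes $o\cdot u_{i+1}\#_{1-e}y'$. This element is not in $\mathit{Goal}$, because $u_{i+1}\ne v\tau(a)$. ∎

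The tag system halts on $u$ exactly when some correct log has first block $u$. Theorem 3 follows.

**Lemma C.2.** *The query $\mathit{Goal}(x)$ has an answer over $S^*\cup\mathcal D_u$ exactly when the tag system halts on $u$.*

*Proof.* Suppose it halts. Let $w=b_1\cdots b_{m'}$ be the correct log with first block $u$, so that $m'\ge m$. Put $t_0=c$ and
$$t_i=g_{b_i}(t_{i-1},c_i)\quad(i\le m),\qquad t_i=g_{b_i}(t_{i-1},c)\quad(i>m).$$
In a model of $\lnot T(c)$, groups (a) and (c) give $t_i\approx c_i$ for $i\le m$, and then $\mathit{Goal}(t_i)$ for $i\ge m$. In a model of $T(c)$, all $c_i$ equal $c$, and setting $f_b(x)=g_b(x,c)$ yields a model of $S_L$. There $t_{m'}$ equals $c\cdot w$, which satisfies $\mathit{Goal}$ by Lemma C.1. So $t_{m'}$ is an answer.

Conversely, let $t$ be an answer. Following first arguments in $t$ leads to a constant $c'$. Let $w$ list the subscripts of the symbols $g_b$ on this path, from the inside out. In the models below, $G$ is total, $E$ is the identity and $R_b$ is the graph of $g_b$. The predicates $\mathit{Next}_b$ and $\mathit{Last}$ hold just as $\mathcal D_u$ requires.

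Every model of $S_L$ becomes a model of $S^*\cup\mathcal D_u$ if we make $T(c)$ true, interpret every $c_i$ as $c$, and put $g_b(x,y)=f_b(x)$. The term $t$ then denotes $o\cdot w$ if $c'=o$, and $c\cdot w$ otherwise. By Lemma C.1, $w$ is a correct log.

Next take the domain $\{c_0,\dots,c_m,o\}$, with $T(c)$ false and $\mathit{Goal}=\{c_m\}$. Define
$$g_b(x,y)=\begin{cases}c_i&\text{if }x=c_{i-1}\text{ and }b=b_i\text{ for some }1\le i\le m,\\ c_m&\text{if }x=c_m\text{ and }b\ne\triangleright,\\ o&\text{otherwise.}\end{cases}$$
This is a model, so $t$ denotes $c_m$ in it. The word $w$ starts with $\triangleright$, which sends every element except $c_0$ to $o$, and no letter leads out of $o$. Hence $c'=c_0$ and $w$ starts with $b_1\cdots b_m=\triangleright u\#_0$. So $w$ is a correct log with first block $u$, and the system halts on $u$. ∎

Theorem 4 follows, since $S^*$ does not depend on $u$ and has the form described in Section 3.
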